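# Offline Reinforcement Learning: Sharp Barriers under Vanishing Over-Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning with a value function class $\mathcal F$, assuming only realizability and concentrability. Foster, Krishnamurthy, Simchi-Levi, and Xu showed that these assumptions do not permit sample-efficient learning. Their main theorem uses data that put constant mass on unreachable states. We determine how the barrier depends on this over-coverage.

Suppose the data distribution is within total variation distance $\delta\ge0$ of a mixture of policy-induced distributions. Under all-policy realizability, the minimax suboptimality from $n$ samples, over state spaces of all sizes, has order

$$\frac1{1-\gamma}\Big(\delta+\frac{\log|\mathcal F|}{n}\Big)^{1/p},\qquad\text{where}\qquad \frac CA=1+\frac{1-\gamma}{\gamma^{p}}\cdot\frac{p^p}{(p-1)^{p-1}}.$$

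Here $C$ bounds concentrability, $A$ is the number of actions, and $\gamma$ is the discount factor. The upper and lower bounds match up to absolute constants when $A=2$, $C\ge3$, $\gamma\ge1/2$, and $p\ge3$. Realizability of $Q^\star$ alone costs exactly one more factor of $H=1/(1-\gamma)$.

It follows that the theorem of Foster et al. remains true with over-coverage $2^{-H}$. With admissible data and constant concentrability, the sample complexity at small constant relative accuracy is $e^{\Theta(H)}$ under all-policy realizability and $H^{\Theta(H)}$ under $Q^\star$-realizability.

## 1 Introduction

Offline reinforcement learning asks for a good policy given only a log of past transitions. In a large state space the learner must generalize, and a common approach is to supply a class of candidate value functions. By analogy with supervised learning, one might expect that it suffices for the class to contain the truth (*realizability*) and for the log to cover whatever a policy can reach (*concentrability*).

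Chen and Jiang (2019) conjectured that this expectation is false, and Foster et al. (2022) proved them right. Their main theorem has two actions, two candidate functions, and concentrability 16. It shows that $\Omega(S^{1/3})$ samples are needed on $S$ states to avoid suboptimality of order $H:=1/(1-\gamma)$. The proof relies on *over-coverage*: a constant fraction of the data comes from states that no policy visits.

For data generated by policies, they obtain a weaker conclusion. With concentrability $C\ge64$, order $\min\{S^{1/3}/\log^2S,\,2^{C/32},\,2^H\}$ samples are needed to avoid suboptimality of order one. This sample size is a constant when $C$ is a constant. It therefore leaves open whether well-covered data with little or no over-coverage make the problem easy.

**Contributions.** We prove a single lower bound that strengthens both theorems of Foster et al., and we give an algorithm that matches it. The resulting rate is polynomial in the sample size and in the amount of over-coverage. We identify its exponent exactly as a function of concentrability and the discount factor.

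### 1.1 Offline Reinforcement Learning Setting

**Markov decision processes.** An MDP $M=(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ has a finite state space, $A=|\mathcal A|$ actions, rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$, and initial distribution $d_0$. For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $J(\pi)=\mathbb E^\pi[\sum_{h\ge0}\gamma^hr_h]$. The symbols $V^\pi,Q^\pi,V^\star,Q^\star,\pi^\star$ have their usual meanings.

**Offline policy learning.** The learner receives $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$, and $s'\sim P(s,a)$. It also receives a finite class $\mathcal F$. It returns a policy $\hat\pi$, whose *suboptimality* is $J(\pi^\star)-\mathbb E[J(\hat\pi)]$. We use the assumptions of Foster et al.

- **Realizability** means $Q^\star\in\mathcal F$. **All-policy realizability** means $Q^\pi\in\mathcal F$ for every $\pi:\mathcal S\to\Delta(\mathcal A)$.
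- **Concentrability.** A distribution $\nu$ is *admissible* if it is the law of $(s_h,a_h)$ for some $h\ge0$ and some possibly non-stationary policy. We write $C_{\rm conc}\le C$ if $\nu\le C\mu$ pointwise for every admissible $\nu$.

**How much over-coverage does hardness require?** Call $\mu$ *$\delta$-admissible* if it is within total variation distance $\delta$ of a mixture of admissible distributions. Such a distribution puts mass at most $\delta$ on unreachable states. The case $\delta=1$ imposes no restriction and is the setting of the main theorem of Foster et al. The case $\delta=0$ is the setting of their second theorem.

### 1.2 Main Results

For $K>1/\gamma$, define the *critical exponent* $p=p(K,\gamma)>1$ by

$$K=1+\frac{1-\gamma}{\gamma^p}\cdot\frac{p^p}{(p-1)^{p-1}}.\tag{1}$$

The right side increases from $1/\gamma$ to $\infty$ on $(1,\infty)$, so $p$ is well defined. Set $p(K,\gamma)=1$ if $K\le1/\gamma$. Let $\Lambda=\Lambda(K)>0$ solve $\Lambda e^{1+\Lambda}=K-1$. Appendix A shows that

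$$p\ge\gamma\Lambda(K)H,\qquad\text{and}\qquad p/H\to\Lambda(K)\ \text{ as }\gamma\to1.\tag{2}$$

**Theorem 1.1 (Main theorem).** *Let $A\ge2$, $C>A$, and $\gamma\in[1/2,1)$ satisfy $p:=p(C/A,\gamma)\ge3/2$. There is a constant $c>0$, depending only on $\min\{C/A,3/2\}$, with the following property. For all $\delta\in[0,1]$, all integers $n\ge B\ge1$, and all $S\ge n^2\ln(C)/(cB)$, there are a family $\mathcal M$ of MDPs with at most $S$ states and $A$ actions, a class $\mathcal F$ of size $2^B$, and a distribution $\mu$ such that:*

1. *Every model in $\mathcal M$ satisfies all-policy realizability and $C_{\rm conc}\le C$, and $\mu$ is $\delta$-admissible for it.*
2. *Every algorithm using at most $n$ samples has, on some model in $\mathcal M$,*
$$J(\pi^\star)-\mathbb E[J(\hat\pi)]\ge cH\,(\delta+B/n)^{1/p}.$$

*If item 1 requires only $Q^\star\in\mathcal F$ in place of all-policy realizability, the bound in item 2 improves to $c\min\{H,\ H^2(\delta+B/n)^{1/p}\}$.*

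To compare with Foster et al., take $A=2$, $C=16$, $B=1$, and $S$ larger than an absolute constant. Then $\Lambda(8)\approx0.973$, and $p\ge\max\{3/2,\,0.48H\}$ for all $\gamma\ge1/2$. In particular, $(2^{-H})^{1/p}\ge1/5$.

- With $\delta=2^{-H}$, avoiding suboptimality of order $H$ requires $\Omega(\sqrt S)$ samples. This contains their main theorem and reduces its over-coverage from a constant to $2^{-H}$.
- With $\delta=0$, avoiding suboptimality of order $H$ requires $\Omega(\min\{\sqrt S,2^H\})$ samples. This removes the term $2^{C/32}$ from their second theorem and raises its suboptimality by a factor of $H$.

The dependence on $S$ comes from a birthday argument, and we make no claim about its optimality. Our focus is the exponent $p$.

**A matching upper bound.** The next theorem holds for state spaces of any size.

**Theorem 1.2 (Upper bound).** *Suppose that $Q^\star\in\mathcal F$, $|\mathcal F|\ge2$, $C_{\rm conc}\le C$, and $\mu$ is $\delta$-admissible, with $C$ and $\delta$ known. Consider three cases.*

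- *(a) All-policy realizability holds. Put $K=C/A$.*
- *(b) The learner knows the logging probabilities $\mu(a\mid s)$. Put $K=C/A$.*
- *(c) Nothing further is assumed. Put $K=C$.*

*Let $p=p(K,\gamma)$. Fix $\bar p\ge\max\{p,2\}$ with $2\bar p-2>p$, and set*

$$\zeta=(1-\gamma)\Big(1-\frac p{2\bar p-2}\Big),\qquad \epsilon=\left[\frac{16C^2H}{\zeta}\Big(\delta+\frac{\ln|\mathcal F|}n\Big)\right]^{1/\bar p}.$$

*The algorithm of Section 3 has suboptimality at most $4H\epsilon$ in case (a), and at most $4H^2\epsilon$ in cases (b) and (c).*

The choice $\bar p=\max\{p,2\}$ is allowed unless $p=2$, in which case any $\bar p>2$ is allowed.

Let $\mathfrak R^{\rm all}$ be the minimax suboptimality under all-policy realizability, $C_{\rm conc}\le C$, and $\delta$-admissibility, maximized over $\mathcal S$, $\mu$, and $\mathcal F$ with $|\mathcal F|\le2^B$. As in Foster et al., the algorithm may depend on $\mu$ and $\mathcal F$. Define $\mathfrak R^\star$ in the same way under $Q^\star$-realizability.

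**Corollary 1.3 (Minimax rates).** *Let $A=2$, $C\ge3$, $\gamma\ge1/2$, and $p=p(C/2,\gamma)\ge3$. For all $\delta\in[0,1]$ and $n\ge B\ge1$, up to absolute constants,*

$$\mathfrak R^{\rm all}\asymp H\,(\delta+B/n)^{1/p},\qquad \mathfrak R^\star\asymp\min\big\{H,\ H^2(\delta+B/n)^{1/p}\big\}.$$

For $C=16$, the corollary applies to every $\gamma\ge0.7$. At $\gamma=0.9$, for example, $p\approx9.7$.

### 1.3 Related Work

**Lower bounds.** We take three ideas from Foster et al. (2022): planted subsets whose members have the same value as non-members, matching of averaged dynamics, and stacking such subsets in layers. Our ladder differs in that planted states remain in their layer. This makes concentrability independent of the number of layers.

The closest later work is Jia et al. (2024), who bound the complexity of finite-horizon policy evaluation through an aggregated concentrability coefficient. They prove a $2^{\Omega(H)}$ lower bound with concentrability $O(H^3)$, and an extension to trajectory data. Their data must equal the occupancy of one policy at every step. That requirement is stricter than the admissibility of Foster et al., which we use, so neither result implies the other. Their bounds do not give hardness for admissible data at constant concentrability, or the exponent (1).

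Liu, Snyder, and Wei (2026) give lower bounds under partial coverage. Xi and Xie (2026) determine the horizon dependence under Bellman completeness. Their construction also uses a revisited decision state whose reward cancels the gain of the optimal action, as our recurrent variant does.

**Upper bounds.** Polynomial sample complexity is known under Bellman completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019), under pushforward concentrability (Xie and Jiang, 2021), and for trajectories with linear all-policy realizability (Tkachuk et al., 2024).

Our algorithm follows the pairwise tournament scheme of Xie and Jiang (2021). Liu et al. (2025) and van der Laan et al. (2026) test Bellman residuals against candidates or their differences. The guarantee of Liu et al. depends on a smallest singular value that concentrability does not control. We test against nonlinear functions of the difference, and the analysis rests on a new inequality (Lemma 3.1). The logarithmic score is a standard device from testing by betting (Waudby-Smith and Ramdas, 2024).

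### 1.4 Preliminaries

Write $(x)_+=\max\{x,0\}$, and let $\nu(s)$ denote the state marginal of $\nu$. For a function $g$ on $\mathcal S\times\mathcal A$, put

$$g(s,\pi)=\sum_a\pi(a\mid s)g(s,a),\qquad (P^\pi g)(s,a)=\mathbb E_{s'\sim P(s,a)}[g(s',\pi)].$$

We use the performance difference identity (Kakade and Langford, 2002):

$$J(\pi^\star)-J(\pi)=\sum_{h\ge0}\gamma^h\,\mathbb E^\pi[V^\star(s_h)-Q^\star(s_h,a_h)].\tag{3}$$

Changing the action taken at step $h$ preserves admissibility. Hence $C_{\rm conc}\le C$ implies

$$\nu(s)\le C\min_a\mu(s,a)\le(C/A)\,\mu(s)\quad\text{for all admissible }\nu.\tag{4}$$

Summing over $s$ shows that $C\ge A$ always holds.

## 2 Sharp Barriers for Offline Reinforcement Learning

This section gives the construction for Theorem 1.1 and deduces the theorem from statements proved in Part I of the appendix. Throughout, $K=C/A$.

### 2.1 Construction: MDP Family, Value Functions, and Data Distribution

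The construction has a *one-shot* variant, which satisfies all-policy realizability, and a *recurrent* variant, which gives the extra factor of $H$. Each MDP is a disjoint union of $B$ blocks. Block $k$ has a hidden sign $\sigma_k\in\{\pm1\}$ and hidden planted sets. We describe one block and write $\sigma$ for its sign.

#### 2.1.1 MDP Parameterization

Fix a depth $L\ge1$, layer sizes $S_l$, planted fractions $\theta_l\in(0,1)$, a bias $\omega\in(0,1)$, and a number $g_0>0$. For $l=0,\dots,L$, define recursively

$$y_l=\begin{cases}g_0/\gamma,&l=0,\\[2pt]\dfrac{(1-\gamma)g_l}{\gamma(1-g_l)},&l\ge1,\end{cases}\qquad y_l'=\frac{\theta_l}{1-\theta_l}\,y_l,\qquad g_{l+1}=\frac{g_l/\gamma+y_l'}{1-y_l'}.\tag{5}$$

**State space.** A block contains a root $\mathfrak s$, absorbing states $W,X_+,X_-$, and two ladders indexed by $j\in\{\pm1\}$. Ladder $j$ consists of layers $\mathcal S^j_0,\dots,\mathcal S^j_L$, with $|\mathcal S^j_l|=S_l$, and a top state $Z^j$. Each layer has a *planted set* $I^j_l$ of size $\theta_lS_l$. Put $I^j_{L+1}=\{Z^j\}$. The *exit state* is $W$ in the one-shot variant and $\mathfrak s$ in the recurrent variant.

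**Action space.** Actions matter only at the root. Put $j_a=+1$ for $a=1$ and $j_a=-1$ for every other action.

**Transition operator.** From the root, action $a$ leads to $\mathrm{Unif}(I_0^j)$ with probability $(1+\omega jj_a)/2$. Within ladder $j$, the transitions are as follows.

| Current state | Moves to | With probability | Otherwise moves to |
|---|---|---|---|
| planted, layer $0$ | $X_{j\sigma}$ | $y_0$ | the exit state |
| planted, layer $l\ge1$ | $X_{j\sigma}$ | $y_l$ | $\mathrm{Unif}(I^j_l)$ |
| unplanted, layer $l\ge0$ | $X_{-j\sigma}$ | $y'_l$ | $\mathrm{Unif}(I^j_{l+1})$ |
| $Z^j$ | $X_{j\sigma}$ | $g_{L+1}/\gamma$ | $W$ |

**Reward function.** Let $\Gamma=\gamma\omega g_0$. The reward is $1$ at $X_+$, $0$ at $X_-$, and $1/2$ elsewhere, except that the root has reward $(1-H\Gamma)/2$ in the recurrent variant. Rewards do not depend on the hidden parameters.

#### 2.1.2 Intuition Behind the Construction

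Until a state repeats in the data, the learner sees only the dynamics averaged over each layer. Since $\theta_ly_l=(1-\theta_l)y_l'$, these send equal mass to $X_+$ and $X_-$. The sign is therefore visible only at the top of a ladder.

The averaged process climbs the ladder at constant speed, which carries the sign into the values of all layers. The true process climbs at most once, because it then lands in a planted set. Concentrability only has to pay for this one step.

With planted fraction $\theta$, the data mass may thus shrink by a factor $\kappa$ per layer, while the sign-dependent part of the value grows by a factor of about $\lambda$, where

$$\kappa=(K-1)\frac\theta{1-\theta},\qquad\lambda=\frac1\gamma+\frac{1-\gamma}\gamma\cdot\frac\theta{1-\theta}.\tag{6}$$

The top has mass about $\kappa^{-L}$ and affects the root's normalized value by about $\lambda^{-L}$. We choose $\theta$ so that $\kappa=\lambda^p$.

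#### 2.1.3 Specifying the MDP Family

Set

$$\theta=\frac1{1+(1-\gamma)(p-1)},\qquad\omega=1-\theta,\qquad\lambda=\frac p{\gamma(p-1)},\qquad\kappa=\lambda^p.$$

Equation (1) says that $K-1=(1-\gamma)(p-1)\lambda^p$, so both identities in (6) hold. Let $t=n/B$ and $\eta=\max\{\delta,1/t\}$. Choose the remaining parameters as follows.

- $L$ is the least positive integer with $\kappa^{-(L-1)}\le\eta$.
- With $N=2\lceil L/\omega^2\rceil$, put $\theta_0=1/2$ and $\theta_l=\lceil\theta N\rceil/N$ for $l\ge1$.
- $S_l$ is the least multiple of $N$ with $\theta_lS_l\ge100t^22^{-l}$.
- $g_0=\lambda^{-L}/300$ in the one-shot variant, and $g_0=\min\{\lambda^{-L}/300,\,1-\gamma\}$ in the recurrent variant.

The family $\mathcal M$ contains one MDP for each choice of the signs and planted sets in all blocks.

**Lemma 2.1.** *The transition probabilities and rewards above lie in $[0,1]$. Moreover,*

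$$\lambda^{-L}\ge\frac{\eta^{1/p}}{36},\qquad\omega\ge\frac{\Lambda(K)}{6+\Lambda(K)},\qquad|\mathcal S|\le\frac{n^2}B\Big(6+400\max\{2,\ln K\}+\frac{48}{\omega^2}\Big).$$

#### 2.1.4 Finishing the Construction: Value Functions and Data Distribution

**Value function class.** For $\boldsymbol\sigma\in\{\pm1\}^B$, let $f_{\boldsymbol\sigma}=\frac H2(1+\bar f_{\boldsymbol\sigma})$, where on a block with sign $\sigma$,

$$\bar f_{\boldsymbol\sigma}(s,a)=\begin{cases}\pm1,&s=X_\pm,\\0,&s=W,\\ j\sigma g_l,&s\in\mathcal S_l^j,\\ j\sigma g_{L+1},&s=Z^j,\\ \Gamma j_a\sigma,&s=\mathfrak s\text{ (one-shot)},\\ \Gamma(j_a\sigma-1),&s=\mathfrak s\text{ (recurrent)}.\end{cases}$$

Let $\mathcal F$ consist of these $2^B$ functions.

**Proposition 2.1.** *Every model with sign vector $\boldsymbol\sigma$ has $Q^\star=f_{\boldsymbol\sigma}$. In the one-shot variant, $Q^\pi=f_{\boldsymbol\sigma}$ for every $\pi$.*

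**Data distribution.** Under $\mu$, the block and the action are uniform, and all states of a layer have equal mass. Put

$$m_0=\frac{\omega^2}{20},\qquad m_l=\frac\omega{20}\,\kappa^{-(l-1)}\quad(1\le l\le L+1).$$

Conditionally on the block, the root has mass $m_0$ and each layer $\mathcal S^j_l$ has mass $m_l$. There are two regimes.

- *If $\delta\le1/t$,* each $Z^j$ has mass $m_{L+1}$, and $d_0$ is the state marginal of $\mu$.
- *If $\delta>1/t$,* each $Z^j$ has mass zero, and $d_0$ is obtained from the state marginal of $\mu$ by moving the mass of both layers $\mathcal S_L^j$ to $W$.

In both regimes, the remaining mass of $\mu$ is split equally among $W,X_+,X_-$. Neither $\mu$ nor $d_0$ depends on the hidden parameters.

**Proposition 2.2.** *For every model in $\mathcal M$, the distribution $\mu$ is $\delta$-admissible and $C_{\rm conc}\le C$.*

### 2.2 Proof of Theorem 1.1

Draw all signs and planted sets independently and uniformly. Fix a block $k$ and condition on the hidden parameters of the other blocks. Let $\mathbb P_\pm$ be the law of the dataset given $\sigma_k=\pm1$, averaged over the planted sets of block $k$. The first lemma reduces policy learning to testing between these laws.

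**Lemma 2.2.** *Suppose that $D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le1/2$ for every block and every conditioning. Then every algorithm has average suboptimality at least $\omega^3g_0H/160$ in the one-shot variant, and at least $\omega^3g_0H^2/480$ in the recurrent variant.*

The second lemma verifies the hypothesis.

**Lemma 2.3.** *For every block and every conditioning, $D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le1/2$.*

Propositions 2.1 and 2.2 give item 1 of the theorem. Since $\Lambda$ is increasing, Lemma 2.1 bounds $\omega$ below in terms of $\min\{K,3/2\}$. It thus gives $|\mathcal S|\le S$ for small enough $c$. It also gives

$$\lambda^{-L}\ge\eta^{1/p}/36\ge(\delta+B/n)^{1/p}/72.$$

Substituting $g_0$ into Lemma 2.2 proves both versions of item 2. ∎

### 2.3 Discussion

**Separation between the two realizability conditions.** Fix $A=2$, $C\ge3$, $\delta=0$, and a sufficiently small constant $\varepsilon>0$, and let $H\to\infty$. By Corollary 1.3 and (2), suboptimality $\varepsilon H$ takes $B\,e^{\Theta(H)}$ samples under all-policy realizability. Under $Q^\star$-realizability it takes

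$$B\cdot H^{(\Lambda(C/2)+o(1))H}$$

samples, which is super-exponential in the horizon.

**When is the parametric rate possible?** At $p=2$, equation (1) reads $K=(2/\gamma-1)^2$. Consider admissible data in cases (a) and (b). The rate $n^{-1/2}$ is attainable if $C/A<(2/\gamma-1)^2$ and unattainable if $C/A>(2/\gamma-1)^2$.

**Nearly on-policy data.** By (4), every admissible state distribution is within total variation distance $1-A/C$ of the state marginal of $\mu$. Theorem 1.1 applies to every fixed $C>A$ once $H$ is large. Hardness exponential in $H$ therefore persists when this distance is an arbitrarily small constant, at a relative accuracy depending only on $C/A$.

### 2.4 Extensions

- *Linear function approximation.* The function $f_{\boldsymbol\sigma}$ is affine in $\boldsymbol\sigma$, so the lower bounds hold for linear classes of dimension $B+1$.
- *Deterministic initial state.* Prepend a state with reward $1/2$ that moves to $d_0$, and give it data mass $1/(K+1)$ with uniform actions. Its samples carry no information. The data remain $\delta$-admissible, concentrability is at most $C+A$, and suboptimality is multiplied by $\gamma$. The bound for $Q^\star$-realizability therefore carries over with these changes.

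## 3 Proof Overview for Theorem 1.2

Multiply each candidate by $1-\gamma$ and clip it to $[0,1]$. In this section and in Part II of the appendix, $\mathcal F$ denotes the resulting class and $f^\star=(1-\gamma)Q^\star$.

**Weights.** Let $b(a\mid s)=\mu(a\mid s)$, taken to be uniform if $\mu(s)=0$. For each pair $f,f'$ we define a policy $\pi$, a weight $w$, and a measure $\tilde\mu$ on states. In case (a), $\pi=b$. In cases (b) and (c), $\pi(s)$ is the first maximizer of $a\mapsto|f(s,a)-f'(s,a)|$. With the convention $0/0=0$, set:

| Case | $w(s,a)$ | $\tilde\mu(s)$ |
|---|---|---|
| (a) | $1$ | $\mu(s)$ |
| (b) | $\mathbf 1\{a=\pi(s)\}\min\{1,\,C\min_{a'}b(a'\mid s)\}/b(a\mid s)$ | $\min\{\mu(s),\,C\min_a\mu(s,a)\}$ |
| (c) | $\mathbf 1\{a=\pi(s)\}$ | $\mu(s,\pi(s))$ |

The learner can compute $w$ in each case. We have $0\le w\le C$ and $w(s,a)\mu(s,a)=\tilde\mu(s)\pi(a\mid s)$. By (4) and $K\ge1$,

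$$\tilde\mu(s)\le\mu(s),\qquad\nu(s)\le K\tilde\mu(s)\quad\text{for all admissible }\nu.\tag{7}$$

Write $\langle g\rangle=\sum_{s,a}\tilde\mu(s)\pi(a\mid s)g(s,a)$.

**The key inequality.** The critical exponent enters through the following lemma.

**Lemma 3.1.** *Suppose that $\mu$ is $\delta$-admissible and (7) holds. Let $p=p(K,\gamma)$. For every $q>1$ with $q\ge p$, and every $g:\mathcal S\times\mathcal A\to[0,1]$,*

$$\big\langle g^{q-1}(g-\gamma P^\pi g)\big\rangle\ge(1-\gamma)\Big(1-\frac pq\Big)\langle g^q\rangle-\delta.$$

A contraction argument in $L^q$ uses only one step of concentrability and needs $\gamma K^{1/q}<1$. For $K=8$ and $\gamma=0.9$ this means $q>19.7$, about twice the true exponent. Lemma 3.1 uses the fact that the same bound $K$ holds at every time step.

**The algorithm.** Let $V_f(s)=\max_af(s,a)$ and $\tau=\zeta/(8C)$. Define

$$\Delta_f(s,a,r,s')=f(s,a)-(1-\gamma)r-\gamma V_f(s'),$$

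$$\psi(x)=(x-\epsilon)_+^{\bar p-1}+x^{2\bar p-3},\qquad\phi_{f,f'}=\tau\,w\,\operatorname{sgn}(f-f')\,\psi(|f-f'|).$$

Then $|\Delta_f|\le1$ and $|\phi_{f,f'}|\le1/4$. The evidence that $f'$ provides against $f$ is

$$\mathcal L(f,f')=\sum_{i=1}^n\ln\big(1+\phi_{f,f'}(s_i,a_i)\,\Delta_f(s_i,a_i,r_i,s_i')\big).$$

In case (a), let $\hat{\mathcal F}$ contain the candidates for which $f(s_i',\cdot)$ is constant for each $i$. In the other cases, let $\hat{\mathcal F}=\mathcal F$. The algorithm returns a greedy policy for

$$\hat f\in\arg\min_{f\in\hat{\mathcal F}}\ \max_{f'\in\mathcal F}\mathcal L(f,f').$$

The two terms of $\psi$ have separate roles. The first detects errors larger than $\epsilon$, even at $\bar p=p$, where Lemma 3.1 has no slack. The second pays for the variance of the test. Together they avoid any logarithmic loss. The full proof is in Part II of the appendix.

## 4 Conclusion

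Exponentially small over-coverage is enough for the barrier of Foster et al. For admissible data, the barrier becomes a slow polynomial rate whose exponent is given by (1).

Two questions remain. When only $Q^\star$ is realizable and the logging probabilities are unknown, our lower bound uses $p(C/A,\gamma)$ and our upper bound uses $p(C,\gamma)$. We also do not determine the rate when $\mu$ must be the discounted occupancy of a single policy.

# Part I: Proofs for Theorem 1.1

## A The Critical Exponent and Proof of Lemma 2.1

**Proof of (2).** With $z=p(1-\gamma)/\gamma$, we have $p+z=p/\gamma$, and (1) becomes

$$K-1=z\Big(1+\frac{1+z}{p-1}\Big)^{p-1}.\tag{8}$$

Thus $z\le K-1\le ze^{1+z}$, and so $z\ge\Lambda(K)$. This is the first claim. As $\gamma\to1$, it forces $p\to\infty$ while $z$ stays bounded. Equation (8) then gives $z\to\Lambda(K)$. ∎

The rest of this appendix proves Lemma 2.1.

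**Elementary bounds.** Since $p\ge3/2$ and $\gamma\ge1/2$, we have $\lambda\le6$. Since $(p/(p-1))^p\ge e$ and $\gamma^{-p}\ge e^{(1-\gamma)p}$, we have $\kappa\ge e^{1/\theta}$. Together with $K-1=\kappa\omega/\theta$, this gives

$$\kappa\ge e,\qquad K-1\ge e\omega,\qquad1/\theta\le\max\{2,\ln K\}.\tag{9}$$

The last bound holds because $\theta\le1/2$ implies $K\ge\kappa$.

By (2), $\omega/\theta=(1-\gamma)(p-1)\ge(1-\gamma)p/3\ge\Lambda(K)/6$, which is the stated bound on $\omega$. The definition of $L$ gives $\kappa^{-(L-2)}>\eta\ge1/t$. Hence $\lambda^{-L}\ge\eta^{1/p}/36$ and $L\le2+\ln t\le2t$.

**Number of states.** We have $S_l\le100t^22^{-l}/\theta_l+N$, $N\le8t/\omega^2$, and $L+1\le3t$. By (9), a block has

$$6+2\sum_{l=0}^LS_l\le t^2\big(6+400\max\{2,\ln K\}+48/\omega^2\big)$$

states. Multiplying by $B$ gives the claim.

**Rounding.** Write $\vartheta=\theta_1$. Then $0\le\vartheta-\theta\le1/N$ and $1-\vartheta\ge\omega/2$, so

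$$\frac\vartheta{1-\vartheta}-\frac\theta{1-\theta}\le\frac2{N\omega^2}\le\frac1L.$$

Put $\beta=\frac{1-\gamma}\gamma\cdot\frac\vartheta{1-\vartheta}$ and $\bar\lambda=1/\gamma+\beta$. By (6), $\bar\lambda\le\lambda+1/L$. Therefore $\bar\lambda^L\le e\lambda^L$ and $\beta\le\bar\lambda-1\le6$.

**Validity of the recursion.** We show that $0<g_l\le1/16$ for all $l\le L+1$. First, $y_0=y_0'\le1/150$ and $g_1=2y_0/(1-y_0)\le5g_0\le1/16$.

Suppose the claim holds up to some $1\le l\le L$, and write $g=g_l$. Then $y_l\le1/15$ and $y_l'=\beta g/(1-g)\le2/5$. Equation (5) gives

$$g_{l+1}=\frac{g(\bar\lambda-g/\gamma)}{1-(1+\beta)g}>0,\qquad\frac1{\bar\lambda g}-\frac1{g_{l+1}}=\frac{\beta(1+\bar\lambda)}{\bar\lambda(\bar\lambda-g/\gamma)}\le3\Big(1-\frac1{\bar\lambda}\Big).$$

The inequality uses $\beta\le\bar\lambda-1$, $1+\bar\lambda\le2\bar\lambda$, and $\bar\lambda-g/\gamma\ge2\bar\lambda/3$. It rearranges to $1/g_{l+1}+3\ge(1/g_l+3)/\bar\lambda$. Iterating,

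$$\frac1{g_{l+1}}+3\ge\frac1{\bar\lambda^Lg_1}\ge\frac1{5e\lambda^Lg_0}\ge\frac{60}e>19.$$

This completes the induction, and all transition probabilities are valid. In the recurrent variant, $H\Gamma\le Hg_0\le1$, so the root's reward is valid too. ∎

## B Computation of Value Functions (Proposition 2.1)

Put $\bar R=2R-1$ and $\bar V(s)=\max_a\bar f_{\boldsymbol\sigma}(s,a)$. The Bellman optimality equation for $f_{\boldsymbol\sigma}$ is equivalent to

$$\bar f_{\boldsymbol\sigma}(s,a)=(1-\gamma)\bar R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}[\bar V(s')].$$

It holds at the absorbing states. The exit state has $\bar V=0$ in both variants. In ladder $j$, the right side divided by $j\sigma$ is:

- $\gamma y_0=g_0$ at a planted state of layer $0$;
- $\gamma(y_l+(1-y_l)g_l)=\gamma g_l+(1-\gamma)g_l=g_l$ at a planted state of layer $l\ge1$;
- $\gamma(-y_l'+(1-y_l')g_{l+1})=g_l$ at an unplanted state of layer $l$;
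- $g_{L+1}$ at $Z^j$.

At the root, the transition term is $\gamma\sum_j\frac{1+\omega jj_a}2\,j\sigma g_0=\Gamma j_a\sigma$. The reward term is $0$ in the one-shot variant and $-\Gamma$ in the recurrent variant. Thus $Q^\star=f_{\boldsymbol\sigma}$.

In the one-shot variant, no transition enters a root, and actions have no effect elsewhere. Hence $Q^\pi$ does not depend on $\pi$. ∎

## C Proof of Proposition 2.2

All masses are conditional on a block. By (9), the non-absorbing states have total $\mu$-mass at most

$$\frac\omega{20}\Big(3+\frac2{1-1/e}\Big)\le\frac\omega3.$$

So $\mu$ is well defined, and each absorbing state has mass at least $2/9$.

**Admissibility.** The distribution $d_0\times\mathrm{Unif}(\mathcal A)$ is admissible. In the first regime it equals $\mu$. In the second, its distance from $\mu$ is $2m_L\le\eta/10\le\delta$.

**Concentrability.** Actions are uniform under $\mu$, so it suffices to show that the law of $s_h$ is at most $K\mu(\cdot)$ for every policy and every $h$. This law is constant on each planted set. For those sets it is therefore enough to compare total masses.

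- *Unplanted states* are never entered by a transition, and $d_0\le\mu$ on them.
- *The root and layer $0$.* The root and the set $I_0^+\cup I_0^-$ each start with mass $m_0$, and each can be entered only from the other. So each always has mass at most $m_0$. The mass of $I_0^j$ is then at most $(1+\omega)m_0/2\le K\theta_0m_0$.
- *Planted sets with $l\ge1$.* Mass enters $I_l^j$ from outside only at time $1$. The amount is at most
$$(1-\theta_{l-1})m_{l-1}\le\omega\kappa m_l=(K-1)\theta m_l\le(K-1)\theta_lm_l,$$
where for $l=1$ we used $m_0=\omega m_1$. The total mass is thus at most $K\theta_lm_l$.
- *Top states.* In the first regime, $Z^j$ has mass $m_{L+1}$ at time $0$, at most $\omega\kappa m_{L+1}\le Km_{L+1}$ at time $1$, and zero afterwards. In the second regime it is unreachable, because the unplanted states of layer $L$ are unreachable.
- *Absorbing states.* Each exceeds its $\mu$-mass by at most $\omega/3$. The ratio is at most $1+3\omega/2\le K$, by (9). ∎

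## D Proof of Lemma 2.2

Let $\mathrm{err}_k(\pi)$ be the probability that $\pi$ chooses an action with $j_a\ne\sigma_k$ at the root of block $k$. Drawing this action from $\hat\pi$ gives a test of $\sigma_k$. Hence, averaging over the prior and the data,

$$\mathbb E[\mathrm{err}_k(\hat\pi)]\ge\tfrac12\big(1-\tfrac12\big)=\tfrac14.$$

By Proposition 2.1, a wrong action has $V^\star-Q^\star=H\Gamma$.

In the one-shot variant, the expected discounted number of visits to each root is $m_0/B$. In the recurrent variant, the process returns to the root after two steps with probability $1-y_0$, whatever the action. The expected discounted number of visits is then at least

$$\frac{m_0}{B\,(1-\gamma^2(1-y_0))}=\frac{m_0}{B\,(1-\gamma^2+\gamma g_0)}\ge\frac{m_0H}{3B}.$$

Summing (3) over the blocks gives average suboptimality at least $m_0\Gamma H/4$ and $m_0\Gamma H^2/12$, respectively. Finally, $m_0\Gamma\ge\omega^3g_0/40$. ∎

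## E Proof of Lemma 2.3

In this proof, "layer" means a layer of block $k$. The *summary* of a dataset replaces each state in a layer by the name of that layer. A *collision* occurs if some state in a layer appears twice among $s_1,s_1',\dots,s_n,s_n'$.

**Collisions are unlikely.** Fix a model. Since $m_l\le2^{-l}/10$, each entry $s_i$ or $s_i'$ lies in $\mathcal S^j_l$ with probability at most $2^{-l}/B$. Given that it does, it is uniform on the layer or on the planted set. So it equals a specified state of the layer with probability at most

$$\frac{2^{-l}}{B\theta_lS_l}\le\frac1{100Bt^2}.$$

Entries of different samples are independent. Two such entries collide with probability at most $\frac4B\cdot\frac1{100Bt^2}=\frac4{100n^2}$, and there are at most $2n^2$ such pairs. The two entries of one sample collide with probability at most

$$\sum_{j,l}\frac{2^{-l}}{B\theta_lS_l}\le\frac{2(L+1)}{100Bt^2}\le\frac6{100n}.$$

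A collision therefore has probability at most $0.08+0.06=0.14$.

**Without collisions, only the summary matters.** To sample from $\mathbb P_\pm$, first draw data using fixed planted sets. Then relabel each layer by an independent uniform permutation. If there is no collision, this fills the summary with uniformly random distinct labels in each layer.

That filling rule does not depend on the sign. Extend it arbitrarily to summaries that cannot be filled with distinct labels. Then $\mathbb P_\pm$ is within total variation distance $0.14$ of the law obtained by applying this rule to its summary.

**The summaries are close.** From $\mathcal S^j_l$, the next state is $X_{j\sigma}$ with probability $\theta_ly_l$, and $X_{-j\sigma}$ with probability $(1-\theta_l)y_l'$. These are equal by (5). The other summarized transition probabilities from layers, and those from the root and the absorbing states, do not involve the sign. Neither do the rewards, $\mu$, or the other blocks.

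The two summaries can thus be coupled to agree unless some $s_i$ is a top state of block $k$. This is impossible in the second regime. In the first regime, it has probability at most $2tm_{L+1}\le t\eta/10=0.1$.

Altogether, $D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le2(0.14)+0.1<1/2$. ∎

# Part II: Proofs for Theorem 1.2

## F Proof of Lemma 3.1

**A pointwise inequality.** Put

$$z=\frac{p(1-\gamma)}\gamma,\qquad\rho=1+\frac zq,\qquad\alpha=\frac1q\Big(\frac{q-1}{q\rho}\Big)^{q-1},\qquad\alpha'=\frac{1/q-\alpha}K\ge0.$$

Then

$$\frac{\rho-1}\alpha=z\Big(1+\frac{1+z}{q-1}\Big)^{q-1}\ge K-1.\tag{10}$$

For $p>1$, this follows from (8), because the middle expression increases with $q$. For $p=1$, it follows from $z\ge K-1$.

We claim that for all $x,y\ge0$ and $v\in[0,K]$,

$$x^{q-1}y\le\rho x^q+\alpha(y^q-vx^q)+\alpha'v(y^q-x^q).\tag{11}$$

The right side is affine in $v$, so it suffices to check the endpoints. Young's inequality gives, for every $u>0$,

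$$x^{q-1}y\le\tfrac{q-1}q\,u\,x^q+\tfrac1q\,u^{-(q-1)}y^q.$$

The choice $u=q\rho/(q-1)$ proves (11) at $v=0$. At $v=K$, the right side of (11) equals

$$\big(\rho-(K-1)\alpha-\tfrac1q\big)x^q+\tfrac1qy^q\ \ge\ \tfrac{q-1}qx^q+\tfrac1qy^q,$$

by (10). The choice $u=1$ completes the proof of (11).

**Choosing $v$.** Take $x=g$ and $y=P^\pi g$. Jensen's inequality gives $y^q\le P^\pi(g^q)\le1$. Let

$$G=\sup_{\nu\text{ admissible}}\ \sum_s\nu(s)\,(g^q)(s,\pi).$$

If $\nu$ is admissible at step $h$, then switching to $\pi$ at step $h$ gives an admissible distribution at step $h+1$. Therefore

$$\sum_s\nu(s)\,(P^\pi g^q)(s,\pi)\le G.\tag{12}$$

The same bound holds for mixtures of admissible distributions. Since $\tilde\mu\le\mu$ and $\mu$ is $\delta$-admissible, we get $\langle y^q\rangle\le G+\delta$.

Fix $\xi>0$ and an admissible $\nu$ that attains $G$ to within $\xi$. Set $v(s)=\nu(s)/\tilde\mu(s)$, which lies in $[0,K]$ by (7). Then $\langle vx^q\rangle\ge G-\xi$, and $\langle vy^q\rangle\le G$ by (12). Integrating (11) gives

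$$\langle g^{q-1}P^\pi g\rangle\le\rho\langle g^q\rangle+\alpha(\delta+\xi)+\alpha'\xi.$$

Let $\xi\to0$. The lemma follows because $\gamma\alpha\le1$ and $1-\gamma\rho=(1-\gamma)(1-p/q)$. ∎

## G Proof of Theorem 1.2

### G.1 Backups in Case (a)

Under all-policy realizability, $\pi\mapsto Q^\pi$ is a continuous map from a connected set into a finite set. So $Q^\pi=Q^\star$ for all $\pi$. For the uniform policy $\pi_u$, this gives

$$0=Q^\star(s,a)-Q^{\pi_u}(s,a)=\gamma\,\mathbb E_{s'\sim P(s,a)}\big[\max_{a'}Q^\star(s',a')-Q^\star(s',\pi_u)\big].$$

Hence $Q^\star(s',\cdot)$ is constant at every possible successor state, and $f^\star\in\hat{\mathcal F}$ almost surely.

For the analysis of case (a), redefine $V_f(s)=f(s,b)$ for all $f\in\mathcal F$. This leaves $\mathcal L(f,f')$ unchanged for $f\in\hat{\mathcal F}$, so it does not change the algorithm's output.

For a candidate $f$, let $g=|f-f^\star|$, and take $\pi$ and $\langle\cdot\rangle$ from the pair $(f,f^\star)$. In all three cases we now have

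$$\mathbb E[\Delta_{f^\star}\mid s,a]=0,\qquad|V_f(s)-V_{f^\star}(s)|\le g(s,\pi).\tag{13}$$

### G.2 The Statistical Bound

Define $\mathcal G(f)=\mathbb E[\phi_{f,f^\star}\Delta_f]-2\,\mathbb E[\phi_{f,f^\star}^2]$, with expectations over one sample.

By (13) and independence, $\mathbb E\,e^{\mathcal L(f^\star,f')}=1$ for each $f'$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, each fixed $f$ satisfies

$$\mathbb E\,e^{-\mathcal L(f,f^\star)}\le(1-\mathcal G(f))^n\le e^{-n\mathcal G(f)}.$$

The choice of $\hat f$ gives $\mathcal L(\hat f,f^\star)\le\max_{f'}\mathcal L(f^\star,f')$. Therefore

$$n\mathcal G(\hat f)\le\max_{f\in\mathcal F}\big[n\mathcal G(f)-\mathcal L(f,f^\star)\big]+\max_{f'\in\mathcal F}\mathcal L(f^\star,f').$$

Each maximum is over at most $|\mathcal F|$ variables $U$ with $\mathbb E\,e^U\le1$. By Jensen's inequality, each has expectation at most $\ln|\mathcal F|$. Thus

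$$\mathbb E[\mathcal G(\hat f)]\le\frac{2\ln|\mathcal F|}n.\tag{14}$$

### G.3 The Population Bound

Fix $f$, and put $g_\epsilon=(g-\epsilon)_+$ and $q=2\bar p-2$. By (13),

$$\mathbb E[\phi_{f,f^\star}\Delta_f]\ge\tau\big\langle(g_\epsilon^{\bar p-1}+g^{q-1})(g-\gamma P^\pi g)\big\rangle.$$

We have $g\le g_\epsilon+\epsilon$, with equality wherever $g_\epsilon>0$. At those points,

$$g-\gamma P^\pi g\ge g_\epsilon-\gamma P^\pi g_\epsilon+(1-\gamma)\epsilon.$$

Apply Lemma 3.1 to $g_\epsilon$ with exponent $\bar p$, and to $g$ with exponent $q$. This yields

$$\mathbb E[\phi_{f,f^\star}\Delta_f]\ge\tau\Big((1-\gamma)\epsilon\langle g_\epsilon^{\bar p-1}\rangle+\zeta\langle g^q\rangle-2\delta\Big).$$

Since $\bar p\ge2$, we have $\psi(x)\le2x^{\bar p-1}$ on $[0,1]$. Using $w\le C$,

$$2\,\mathbb E[\phi_{f,f^\star}^2]\le8C\tau^2\langle g^q\rangle=\tau\zeta\langle g^q\rangle.$$

Let $\mathcal E(f)=\sup_\nu\mathbb E_\nu[g_\epsilon^{\bar p-1}]$, where $\nu$ ranges over admissible distributions. Then $\mathcal E(f)\le C\langle g_\epsilon^{\bar p-1}\rangle$. In case (a), this is concentrability. In cases (b) and (c), it follows from (7), because $\pi(s)$ maximizes $g(s,\cdot)$ and $K\le C$. Combining these bounds,

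$$\mathcal G(f)\ge\tau\Big(\frac{\epsilon\,\mathcal E(f)}{CH}-2\delta\Big).\tag{15}$$

### G.4 Completing the Proof

By (14), (15), and the definition of $\epsilon$,

$$\mathbb E[\mathcal E(\hat f)]\le\frac{CH}\epsilon\Big(2\delta+\frac{16C\ln|\mathcal F|}{\zeta n}\Big)\le\epsilon^{\bar p-1}.$$

Let $\hat g=|\hat f-f^\star|$. Two applications of Jensen's inequality give

$$\mathbb E\Big[\sup_\nu\mathbb E_\nu[\hat g]\Big]\le\epsilon+\mathbb E\big[\mathcal E(\hat f)^{1/(\bar p-1)}\big]\le2\epsilon.$$

Because $\hat\pi$ is greedy for $\hat f$,

$$V^\star(s)-Q^\star(s,\hat\pi)\le H\big(\hat g(s,\pi^\star)+\hat g(s,\hat\pi)\big).$$

When $s$ is the state reached by $\hat\pi$ at step $h$, both terms on the right average $\hat g$ against admissible distributions. So the $h$-th term of (3) has expectation at most $4\gamma^hH\epsilon$, and the sum is at most $4H^2\epsilon$. In case (a), all terms with $h\ge1$ vanish by Section G.1, which leaves $4H\epsilon$. ∎

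## H Proof of Corollary 1.3

Here $K=C/2\ge3/2$, so the constant in Theorem 1.1 is absolute. This gives both lower bounds.

For the upper bounds, apply cases (a) and (b) of Theorem 1.2 with $\bar p=p$. Since $p\ge3$, we have $\zeta\ge(1-\gamma)/4$ and $\lambda=p/(\gamma(p-1))\le3$. By (1),

$$CH\le6(K-1)H=6(p-1)\lambda^p.$$

Consequently,

$$\epsilon\le(8CH)^{2/p}(\delta+B/n)^{1/p}\le9\,(48p)^{2/p}(\delta+B/n)^{1/p}\le250\,(\delta+B/n)^{1/p}.$$

Finally, no policy has suboptimality greater than $H$. ∎
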